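\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{corl}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Vs}{V_{\mathrm{sym}}}
\DeclareMathOperator{\logit}{logit}

\title{The Exact Separation Threshold for Clustering\\ Bernoulli Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Bernoulli Mixture Model can be clustered reliably once every two of its components differ by at least $\delta$ on sufficiently many coordinates, as Najafi, Motahari and Rabiee showed. We determine how many coordinates are needed, including the leading constant. If all weights are at least $\alpha$, the answer as $\alpha\to0$ is $(2+o(1))\log(1/\alpha)/V(\delta)$, where $V$ is Vajda's function, the optimal form of Pinsker's inequality. Below this value, an explicit mixture has vanishing total correlation and defeats every algorithm at every sample size, even if the parameters are revealed. Above it, every separable mixture in dimension $L$ can be clustered, with unknown parameters, from $\mathrm{poly}(1/\alpha)\log L$ samples. The main step is an extremal inequality, which shows that no separable mixture has a higher threshold than the example. Its symmetric version determines, on the exponential scale, the size of the smallest binary code of a given minimum distance that fails on the binary symmetric channel.
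\end{abstract}

\section{Introduction}
\label{sec:intro}

Guarantees for model-based clustering usually assume that the mixture components are pairwise separated. With few components, the closest pair decides how much separation is needed. With many components, a sample competes against many wrong labels at once, and the outcome depends on their joint arrangement. Finding the exact requirement then means finding the worst arrangement. This paper does so for Bernoulli Mixture Models (BMMs).

A BMM $\cB=\cB(K,\boldsymbol P,\boldsymbol w)$ is specified by a frequency matrix $\boldsymbol P\in[0,1]^{K\times L}$ and a probability vector $\boldsymbol w$. A label $Z\sim\boldsymbol w$ is drawn and hidden, and one observes $\bX\in\{0,1\}^L$ with law
\[
\PP(x)=\sum_{k=1}^K w_k\PP_k(x),\qquad
\PP_k(x):=\PP(x\mid Z=k)=\prod_{\ell=1}^L P_{k\ell}^{\,x_\ell}(1-P_{k\ell})^{1-x_\ell}.
\]
A dataset consists of $n$ independent copies of $\bX$, called rows. The goal is to partition the rows so that in every cluster, all but an $\epsilon$ fraction have the same label.

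Najafi, Motahari and Rabiee \cite{NMR} studied this task when all weights are at least $\alpha$ and every two rows of $\boldsymbol P$ differ by at least $\delta$ in at least $\cL$ columns. Their sufficient condition is
\[
\cL\ \ge\ B\log^3(1/\epsilon)\;\epsilon^{-2-\frac{1-\alpha}{2(\alpha\delta)^2}},
\]
together with a sample size that is logarithmic in $L$, and they ask for lower bounds. We show that for fixed $\delta,\epsilon\in(0,1)$ and $\alpha\to0$, the condition can be weakened to
\[
\cL\ \ge\ (1+o(1))\,\frac{2\log(1/\alpha)}{V(\delta)}
\]
and no further. Here $V(\delta)$ is the least Kullback--Leibler divergence between two coins whose biases differ by $\delta$. The sample size remains logarithmic in $L$. Total correlation, the measure of pureness used in \cite{NMR}, has its transition at the same point.

The example behind the lower bound is simple. Most of the work goes into proving that no other frequency matrix, in any dimension and with any weights, gives a larger constant.

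Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} gives the example, the theorems and the algorithm. Section~\ref{sec:proof} derives the theorems from four lemmas, and Section~\ref{sec:conc} concludes. The lemmas are proved in Appendix~\ref{sec:aux}.

\section{Related Works}
\label{sec:related}

The model, the separability condition and the pureness criterion come from \cite{NMR}, as does the idea of certifying a cluster by its closeness to a product distribution. We do not rely on the theorems of that paper. Identification of the parameters, when some columns separate all components simultaneously, is treated in \cite{TMM,GJMRS}.

Sharp misclustering rates were obtained by Dreveton et al.\ \cite{DGGT} for general mixtures and by Lyu and Gu \cite{LG} for BMMs. These rates are governed by the closest pair of components, and they concern separations that dominate $\log K$. For spherical Gaussian mixtures, squared separation of order $\log K$ is known to be critical, up to unspecified constants \cite{RV,EGV}. Exact Gaussian constants are known for perfect recovery with few clusters \cite{CY}. For randomly placed centers, Romanov, Bendory and Ordentlich \cite{RBO} locate a transition in the sample complexity at channel capacity. We know of no earlier exact worst-case threshold for BMMs with many components.

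Like \cite{RBO}, we regard the components as the words of a code. Our example is the classical orthogonal, or pulse-position, code. Its own threshold is an instance of capacity per unit cost \cite{Verdu}, and we analyze it with the moment bounds of Arimoto \cite{Arimoto} and Hayashi \cite{Hayashi}. The new fact is that, with the right two frequencies, it is the \emph{worst} code that separability allows.

Under Gaussian noise, the analogous role of the regular simplex can be seen from the I-MMSE identity \cite{GSV}, or from the fact that contractions decrease mutual information \cite{AL}. Those arguments use Euclidean geometry. In a BMM, the information in a column depends on where its frequencies lie in $[0,1]$, so a different inequality is needed. In applying it we borrow Gallager's functional \cite{Gallager} and the leave-one-out conditioning used in area theorems \cite{MMRU}. We then pass from weak to strong decodability by slightly lowering the noise. This strategy is due to Tillich and Z\'emor \cite{TZ} for linear codes; see also \cite{PSW}. Finally, our algorithm starts from Yatracos's minimum distance estimate \cite{Yatracos}.

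\section{Main Result}
\label{sec:main}

Logarithms are natural, and $\kl(p\|q)$ is the divergence between $\mathrm{Bern}(p)$ and $\mathrm{Bern}(q)$. We fix $\delta\in(0,1)$ and a margin $\eta\in(0,1)$. The letters $c,C,B$ denote positive constants that depend only on $\delta$ and $\eta$, and $c,C$ may change between occurrences. The \emph{Bayes rule} returns a label of largest posterior probability.

\begin{definition}[Separability and correctness \cite{NMR}]
Column $\ell$ \emph{separates} labels $j,k$ if $|P_{j\ell}-P_{k\ell}|\ge\delta$. For an integer $\cL\ge1$, a BMM is \emph{$(\cL,\delta)$-separable} if every two distinct labels are separated by at least $\cL$ columns. A clustering is \emph{$\epsilon$-correct} if in each cluster at least a $1-\epsilon$ fraction of the rows share a label.
\end{definition}

Let $\sM=\sM_L(\cL,\delta,\alpha)$ be the class of $(\cL,\delta)$-separable BMMs of dimension $L$ whose weights are all at least $\alpha$. Its members have $K\le1/\alpha$. The \emph{total correlation} $\cD(\cB)=\sum_\ell H(X_\ell)-H(\bX)$ is the least divergence from the law of $\bX$ to a product distribution.

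\begin{definition}[Vajda's function \cite{Vajda,FHT}]
$V(\delta):=\min_{0<q\le1-\delta}\kl(q+\delta\,\|\,q)$.
\end{definition}

By symmetry and monotonicity, $\kl(p\|q)\ge V(\delta)$ whenever $|p-q|\ge\delta$. Pinsker's inequality says that $V(\delta)\ge2\delta^2$. Moreover, $V(\delta)=2\delta^2+\frac49\delta^4+O(\delta^6)$ as $\delta\to0$, and $V(\delta)\sim\log\frac1{1-\delta}$ as $\delta\to1$.

\begin{definition}[Sunflower model]
Let $q$ attain the minimum defining $V(\delta)$. Let $h=\lceil\cL/2\rceil$ and $L\ge Kh$, and choose disjoint sets $A_1,\dots,A_K$ of $h$ columns each. The \emph{sunflower model} has weights $1/K$ and frequencies
\[
P_{k\ell}=q+\delta\,\mathbf 1\{\ell\in A_k\}.
\]
\end{definition}

Labels $j$ and $k$ are separated by the $2h\ge\cL$ columns of $A_j\cup A_k$, so this model is $(\cL,\delta)$-separable. Any lower bound must limit the number of clusters, since singletons are always pure. Ours allows a number proportional to $n$.

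\begin{thm}[Lower bound]
\label{thm:lower}
Let $\cB$ be a sunflower model with $\cL\le(1-\eta)\,2\log K/V(\delta)$. Then:
\begin{itemize}
\item[(a)] $\cD(\cB)\le CK^{-c}$.
\item[(b)] Let $n\ge1$ and $\epsilon\in(0,1)$. Any algorithm, even a randomized one that knows $\cB$, returns an $\epsilon$-correct clustering with at most $(1-\epsilon)n/2$ clusters with probability at most $CK^{-c}/(1-\epsilon)$.
\end{itemize}
\end{thm}

\begin{thm}[The lower bound is exact]
\label{thm:upper}
\leavevmode
\begin{itemize}
\item[(a)] Let $\cB$ be an $(\cL,\delta)$-separable BMM, with any dimension and any weights, such that
\begin{equation}
\label{eq:above}
\cL\ \ge\ (1+\eta)\,\frac{2\log K}{V(\delta)}.
\end{equation}
Then the Bayes rule errs with probability at most $Ce^{-c\cL}$, and
\[
\cD(\cB)\ \ge\ c\,\cL\Big(1-\sum_kw_k^2\Big)-Ce^{-c\cL}.
\]
\item[(b)] Let $\alpha,\epsilon,\zeta\in(0,1)$, and suppose that
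\begin{equation}
\label{eq:conditions}
\cL\ge\max\Big\{(1+\eta)\frac{2\log(1/\alpha)}{V(\delta)},\ B\log\frac2\epsilon\Big\},
\qquad
n\ge\frac{C}{\alpha^6\epsilon^4}\log\frac{2L}{\zeta}.
\end{equation}
There is an algorithm which is not given $K$, $\boldsymbol P$ or $\boldsymbol w$ and has the following property. For every $\cB\in\sM$, with probability at least $1-\zeta$, it returns an $\epsilon$-correct clustering with at most $1/\alpha$ clusters, each of size at least $\alpha n/2$.
\end{itemize}
\end{thm}

Call $\cL$ \emph{sufficient} if, for every $L$ and all large $n$, some algorithm returns an $\epsilon$-correct clustering with at most $1/\alpha$ clusters, with probability at least $1-\zeta$, on every model in $\sM$. Let $\cL^*(\alpha,\delta,\epsilon,\zeta)$ be the least sufficient $\cL$. Theorem~\ref{thm:upper}(b) and Theorem~\ref{thm:lower}(b), with $K=\lfloor1/\alpha\rfloor$ and $\eta$ arbitrarily small, give the following.

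\begin{corl}
\label{cor:threshold}
For all fixed $\delta,\epsilon,\zeta\in(0,1)$,
\[
\lim_{\alpha\to0}\frac{\cL^*(\alpha,\delta,\epsilon,\zeta)}{\log(1/\alpha)}=\frac{2}{V(\delta)}.
\]
The limit is the same if $\epsilon\to0$ with $\log(1/\epsilon)=o(\log(1/\alpha))$.
\end{corl}

The proof also gives the threshold when all frequencies belong to $\{\frac{1-\delta}2,\frac{1+\delta}2\}$. Such a BMM is a binary code sent through the binary symmetric channel. Put $\Vs(\delta):=\delta\log\frac{1+\delta}{1-\delta}$.

\begin{corl}
\label{cor:codes}
Consider the binary symmetric channel with crossover probability $(1-\delta)/2$.
\begin{itemize}
\item[(a)] If $\cL\ge(1+\eta)\,2\log K/\Vs(\delta)$, every binary code of any length with $K$ words and minimum distance at least $\cL$ has average maximum likelihood error at most $Ce^{-c\cL}$.
\item[(b)] If $\cL\le(1-\eta)\,2\log K/\Vs(\delta)$, some such code has average error at least $1-CK^{-c}$.
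\end{itemize}
\end{corl}

\subsection{Algorithm}

Near the threshold, our bound on the Bayes error is much larger than $\alpha$. A small overall error therefore does not make \emph{every} cluster pure. The algorithm fits a model, keeps only those decision regions whose pureness it can certify, and spreads the few remaining rows over them. A region is certified by its closeness to a product distribution, together with a small value of the following quantity.

\begin{definition}[Erasure sensitivity]
Let $U$ be a random set of columns that omits each column independently with probability $\beta$, where $\beta=\beta(\delta,\eta)$ is the constant of Lemma~\ref{lem:erasure} below. For a distribution $\PP$ and a set $R$ of binary vectors, define
\[
\cS_\PP(R):=\EE_U\min_g\PP\{\mathbf 1_R(\bX)\ne g(\bX_U)\},
\]
where $g$ ranges over the $\{0,1\}$-valued functions of the columns in $U$.
\end{definition}

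Set
\[
\theta=\beta^2\epsilon/1000,\qquad \nu=\alpha\theta/6,\qquad d=\min\{L,\lfloor\cL/\alpha^2\rfloor\}.
\]
A \emph{witness set} of a model in $\sM$ is obtained by choosing $\cL$ separating columns for each pair of labels and taking their union. Any two witness sets fit inside a common set of $d$ columns.

Rounding the frequencies and weights gives a family $\mathscr N$ of distributions on $\{0,1\}^d$, with $\log|\mathscr N|=O(\frac d\alpha\log\frac d{\alpha\nu})$, that approximates every $d$-dimensional BMM with at most $1/\alpha$ components to within $\nu$ in total variation ($\TV$). The \emph{test sets} are the sets $\{x:F(x_T)>G(x_T)\}$, where $F,G\in\mathscr N$ and $T$ is a set of $d$ columns.

\begin{algorithm}[ht]
\caption{Clustering by certified decision regions}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Find a model $\cB'\in\sM$, with law $\PP'$ and weights $\boldsymbol w'$, under which the probability of every test set is within $\nu$ of its frequency among the first $\lfloor\theta n\rfloor$ rows. Stop if there is none.
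\STATE Choose a witness set $S$ of $\cB'$. For $U\subseteq S$, let $f_U$ be the Bayes rule of $\cB'$ based on the columns in $U$. Put $R_j=\{x:f_S(x)=j\}$.
\STATE With $U\subseteq S$ omitting each column independently with probability $\beta$, compute
\[
e_j=\PP'\big(R_j\,\triangle\,\{Z=j\}\big)+\EE_U\,\PP'\big(\{f_U=j\}\,\triangle\,\{Z=j\}\big).
\]
\STATE Keep $j$ if $e_j\le\theta w'_j$. For each kept $j$, form a cluster from the rows in $R_j$ that were not used in Step 1.
\STATE Distribute all other rows among these clusters in proportion to their sizes, up to rounding.
\end{algorithmic}
\end{algorithm}

\subsection{Discussions}

The Bhattacharyya bound for each pair, followed by a union bound, bounds the Bayes error by $K(1-\delta^2)^{\cL/2}$. This requires $\cL>2\log K/\log\frac1{1-\delta^2}$, which is asymptotically twice the true threshold as $\delta\to0$. At $\delta=1/2$ it asks for about $6.95\log K$ columns, whereas the threshold is about $3.76\log K$. The hardest frequencies are not symmetric about $1/2$, because $V(\delta)<\Vs(\delta)$.

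Lemma 1 of \cite{NMR} detects impurity through total correlation when $\cL>\frac{1+\log(K/\epsilon)}{(1-\epsilon)\delta^2}$. Theorem~\ref{thm:lower}(a) shows that this coefficient of $\log K$ is optimal in the limit $\delta,\epsilon\to0$. For fixed $\delta$, the exact coefficient is the smaller number $2/V(\delta)$. As $\cL/\log K$ crosses it, the least total correlation of a separable mixture with equal weights jumps from $K^{-\Omega(1)}$ to $\Omega(\log K)$.

The idea behind Theorem~\ref{thm:upper} is to draw a second label $Z'$ from the posterior given $\bX$. Lemma~\ref{lem:column} below, applied to each column conditionally on the others, gives
\[
\log K\ \ge\ I(Z;\bX)\ \ge\ \sum_\ell I(Z;X_\ell\mid\bX_{-\ell})\ \ge\ \frac{V(\delta)}2\,\cL\;\PP\{Z\ne Z'\}.
\]
This has the right constant, but under \eqref{eq:above} it only keeps $\PP\{Z=Z'\}$ away from zero. We therefore run the argument for a tilted version of a slightly noisier model. Removing the added noise then makes the error exponentially small.

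\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:upper}}
\label{sec:proof}

The first lemma is the extremal inequality. It concerns a single column with any number of distinct frequencies. The ratio of its two sides tends to one for a sunflower column as $K\to\infty$.

\begin{lemma}
\label{lem:column}
Let $Z$ have any law $\mu$ on $\{1,\dots,K\}$, let $p_1,\dots,p_K\in(0,1)$, and let $Y\sim\mathrm{Bern}(p_Z)$ given $Z$. Let $Z'$ be a conditionally independent copy of $Z$ given $Y$. Then, for every $\delta\in(0,1)$,
\[
I(Z;Y)\ \ge\ \frac{V(\delta)}2\;\PP\{|p_Z-p_{Z'}|\ge\delta\}.
\]
If every $p_k$ lies in $\{\frac{1-\delta}2,\frac{1+\delta}2\}$, then $V$ can be replaced by $\Vs$.
\end{lemma}

The next two lemmas show that above the threshold the label is almost determined by the sample, even after a few erasures. Any posterior $\omega$ satisfies $1-\max_k\omega_k\le-\log\max_k\omega_k\le H(\omega)$, so conditional entropy bounds the error of the Bayes rule.

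\begin{lemma}
\label{lem:entropy}
Every $(\cL,\delta)$-separable BMM satisfying \eqref{eq:above} has $H(Z\mid\bX)\le Ce^{-c\cL}$. If all frequencies lie in $\{\frac{1-\delta}2,\frac{1+\delta}2\}$, then $V$ can be replaced by $\Vs$ in \eqref{eq:above}.
\end{lemma}

\begin{lemma}
\label{lem:erasure}
There are $\beta\in(0,1)$ and $c_0,C_0>0$, depending only on $\delta$ and $\eta$, such that every $(\cL,\delta)$-separable BMM satisfying \eqref{eq:above} has
\[
H(Z\mid\bX)\ \le\ \EE_UH(Z\mid\bX_U)\ \le\ \varepsilon_0:=C_0e^{-c_0\cL}.
\]
\end{lemma}

The last lemma is the pureness certificate. Its conditions on the region $R$ involve only the law of $\bX$, so they can be transferred from a fitted model to the true one.

\begin{lemma}
\label{lem:certificate}
Consider an $(\cL,\delta)$-separable BMM satisfying \eqref{eq:above}. Suppose that $\PP(R)>0$, that $\cS_\PP(R)\le u\,\PP(R)$, and that the law of $\bX$ given $\bX\in R$ is within $u$ in total variation of a product distribution. Then
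\[
1-\max_k\PP\{Z=k\mid\bX\in R\}\ \le\ 20(u+\varepsilon_0)/\beta^2.
\]
\end{lemma}

We also use two elementary facts. The map $\PP\mapsto\cS_\PP(R)$ is concave and $1$-Lipschitz in total variation, being an average of minima of probabilities of events. And for events $E,F$ of positive probability,
\begin{equation}
\label{eq:conditioning}
\TV\big(\PP(\cdot\mid E),\PP(\cdot\mid F)\big)
=1-\frac{\PP(E\cap F)}{\max\{\PP(E),\PP(F)\}}
\le\frac{\PP(E\triangle F)}{\PP(E)}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $\PP_0=\mathrm{Bern}(q)^{\otimes L}$ and $\xi_k=\PP_k(\bX)/\PP_0(\bX)$. The ratio $\xi_k$ depends only on the columns in $A_k$. The function
\[
\psi(\gamma)=\log\big[(q+\delta)^{1+\gamma}q^{-\gamma}+(1-q-\delta)^{1+\gamma}(1-q)^{-\gamma}\big]
\]
has $\psi(0)=0$ and $\psi'(0)=V(\delta)$. Fix $\gamma\in(0,1]$ with $\psi(\gamma)\le(1+\eta)\gamma V(\delta)$. Since $h\le1+(1-\eta)\log K/V(\delta)$,
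\[
M:=K^{-\gamma}\,\EE_0\,\xi_1^{1+\gamma}=K^{-\gamma}e^{h\psi(\gamma)}\le e^{2V(\delta)}K^{-\gamma\eta^2}.
\]

(a) Under $\PP_1$, the variables $\xi_2,\dots,\xi_K$ have mean one and are independent of $\xi_1$. Symmetry, Jensen's inequality and the bound $\log(1+y)\le y^\gamma/\gamma$ give
\[
\cD(\cB)\le D_{\mathrm{KL}}(\PP\|\PP_0)
=\EE_1\log\Big(\frac1K\sum_k\xi_k\Big)
\le\EE_1\log\Big(1+\frac{\xi_1}K\Big)\le\frac M\gamma.
\]

(b) Let $\vartheta(x)=\max_k\PP\{Z=k\mid\bX=x\}$. Then
\begin{equation}
\label{eq:maxpost}
\EE\,\vartheta(\bX)=\frac1K\,\EE_0\max_k\xi_k
\le\frac1K\Big(\sum_k\EE_0\,\xi_k^{1+\gamma}\Big)^{\frac1{1+\gamma}}
=M^{\frac1{1+\gamma}}.
\end{equation}
Condition on the dataset and on the algorithm's randomness. The clusters are now fixed, and the labels are independent with their posterior laws. In particular, rows $i\ne i'$ share a label with probability at most $\vartheta(\bX_i)$.

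For a cluster $G$, let $m_G$ be the multiplicity of its most frequent label. The number of ordered pairs of distinct rows of $G$ with equal labels is at least $(m_G-1)^2$. Hence the conditional mean of $m_G-1$ is at most $\big(|G|\sum_{i\in G}\vartheta(\bX_i)\big)^{1/2}$. Summing over $G$ by Cauchy--Schwarz, and removing the conditioning by Jensen's inequality, we get
\[
\EE\sum_G(m_G-1)\le n\sqrt{\EE\,\vartheta(\bX)}.
\]
An $\epsilon$-correct clustering with at most $(1-\epsilon)n/2$ clusters has $\sum_G(m_G-1)\ge(1-\epsilon)n/2$. Markov's inequality and \eqref{eq:maxpost} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(a) The error bound follows from Lemma~\ref{lem:entropy}. For any set $U$ of columns,
\[
H(\bX)\le H(\bX,Z)\le\sum_{\ell\in U}H(X_\ell)+H(Z\mid\bX_U)+\sum_{\ell\notin U}H(X_\ell\mid Z).
\]
Thus $\cD(\cB)\ge\sum_{\ell\notin U}I(Z;X_\ell)-H(Z\mid\bX_U)$. By Pinsker's inequality,
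\[
I(Z;X_\ell)\ge2\operatorname{Var}(P_{Z\ell})=\sum_{j,k}w_jw_k(P_{j\ell}-P_{k\ell})^2.
\]
Averaging over $U$ and applying Lemma~\ref{lem:erasure} yields $\cD(\cB)\ge\beta\delta^2\cL(1-\sum_kw_k^2)-\varepsilon_0$.

\medskip
(b) Choose $B$ so that $\cL\ge B\log(2/\epsilon)$ implies $\varepsilon_0\le\theta^2$. Decreasing $\cL$ enlarges $\sM$, so we may run Algorithm~\ref{alg:main} with the least integer $\cL$ allowed by \eqref{eq:conditions}. Then $\cL\le C\log\frac2{\alpha\epsilon}$. Every model in $\sM$ satisfies \eqref{eq:above}, and it remains separable when restricted to any set of columns containing a witness set.

\emph{The fitted model.} There are at most $L^d|\mathscr N|^2$ test sets. The logarithm of this number is at most $C\alpha^{-3}\log^2(\frac2{\alpha\epsilon})\log(2L)$, while $\lfloor\theta n\rfloor\nu^2\ge c\,\alpha^2\epsilon^3n$. By Hoeffding's inequality and \eqref{eq:conditions}, with probability at least $1-\zeta/2$ all test frequencies are within $\nu$ of their true probabilities. Fix the first $\lfloor\theta n\rfloor$ rows so that this holds. Step 1 then finds a model, since $\cB$ itself qualifies.

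Let $T$ be a set of $d$ columns containing $S$ and a witness set of $\cB$. Restrict both models to $T$. Let $F,G\in\mathscr N$ approximate their laws of $\bX$, and put $A=\{F>G\}$. For these laws,
\[
\TV(\PP,\PP')\le2\nu+F(A)-G(A)\le4\nu+|\PP(A)-\PP'(A)|\le6\nu=\alpha\theta.
\]

\emph{Discarded regions are light.} Lemma~\ref{lem:erasure}, applied to $\cB'$ on $S$, gives
\[
\sum_je_j=2\,\PP'\{f_S\ne Z\}+2\,\EE_U\PP'\{f_U\ne Z\}\le4\theta^2.
\]
The discarded labels therefore have total $\boldsymbol w'$-weight at most $4\theta$. The union of their regions has $\PP'$-probability at most $4\theta+\theta^2$, and so $\PP$-probability at most $6\theta$.

\emph{Kept regions are pure.} Let $j$ be kept. Since $\alpha\theta\le\theta w_j'$,
\[
\PP(R_j)\ge(1-2\theta)w'_j\ge w_j'/2,\qquad
\cS_\PP(R_j)\le\cS_{\PP'}(R_j)+\alpha\theta\le e_j+\alpha\theta\le4\theta\,\PP(R_j).
\]
Here $\cS_{\PP'}(R_j)\le e_j$ follows by taking $g=\mathbf 1\{f_{U\cap S}=j\}$. By \eqref{eq:conditioning}, $\PP'(\cdot\mid R_j)$ is within $e_j/w_j'\le\theta$ of the product distribution $\PP'_j$. Also,
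\[
\TV\big(\PP(\cdot\mid R_j),\PP'(\cdot\mid R_j)\big)\le\frac{2\,\TV(\PP,\PP')}{\PP(R_j)}\le4\theta.
\]
Lemma~\ref{lem:certificate} with $u=5\theta$ now provides a true label $k_j$ such that
\[
\PP\{Z\ne k_j\mid\bX\in R_j\}\le120\,\theta/\beta^2\le\epsilon/8.
\]

\emph{The clusters.} The other $n'=n-\lfloor\theta n\rfloor$ rows are independent of the regions. Consider the union of the discarded regions, and the events $R_j$ and $R_j\cap\{Z\ne k_j\}$ for kept $j$. By Hoeffding's inequality, with probability at least $1-\zeta/2$ the frequencies of these at most $2/\alpha+1$ events are within $\alpha\theta$ of their probabilities.

Suppose this holds, and note that $\alpha\theta\le2\theta\,\PP(R_j)$. After Step 4, cluster $j$ has size
\[
m_j\ge(1-2\theta)\PP(R_j)\,n'\ge\alpha n/2.
\]
At most $(\epsilon/8+2\theta)\PP(R_j)n'\le(\epsilon/4+4\theta)m_j$ of its rows have a label other than $k_j$. At most $8\theta n$ rows remain for Step 5, and cluster $j$ receives at most $16\theta m_j+1$ of them. In the end, its number of rows with a label other than $k_j$ is at most $(\epsilon/4+20\theta)m_j+1\le\epsilon m_j$, because $\epsilon m_j\ge2$ by \eqref{eq:conditions}.
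\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:codes}]
Part (a) is the second assertion of Lemma~\ref{lem:entropy} with equal weights. For (b), take $K$ words with disjoint supports of size $\lceil\cL/2\rceil$. The channel output follows the sunflower model with $q$ replaced by $(1-\delta)/2$. Then $\psi'(0)=\Vs(\delta)$, and \eqref{eq:maxpost} bounds the probability of correct decoding.
\end{proof}

\section{Conclusions}
\label{sec:conc}

For mixtures with many components, the separability condition of \cite{NMR} can be weakened to $(2+o(1))\log(1/\alpha)/V(\delta)$ columns per pair, and the sunflower model rules out any smaller constant. The threshold is the same whether the parameters are known or unknown. It is also the point at which separation starts to force a large total correlation.

We have not found the exact constant when $\epsilon$ is a fixed power of $\alpha$, and it would be interesting to know whether a sunflower is still extremal there. The powers of $\alpha$ and $\epsilon$ in the sample size have not been optimized. Algorithm~\ref{alg:main} is an exhaustive search, and we make no claim about efficient algorithms.

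\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Auxiliary Lemmas and Proofs}
\label{sec:aux}

We write $\logit p=\log\frac p{1-p}$.

\begin{proof}[Proof of Lemma \ref{lem:column}]
Let $r=\sum_k\mu_kp_k$ and $\kappa_k=\kl(p_k\|r)$. Then $I(Z;Y)=\sum_k\mu_k\kappa_k$, and
\begin{equation}
\label{eq:pairlaw}
\begin{aligned}
\PP\{Z=j,Z'=k\}
&=\mu_j\mu_k\Big(\frac{p_jp_k}r+\frac{(1-p_j)(1-p_k)}{1-r}\Big)\\
&=\mu_j\mu_k\Big(1+\frac{(p_j-r)(p_k-r)}{r(1-r)}\Big).
\end{aligned}
\end{equation}
Partition the labels into
\[
J_0=\{k:|p_k-r|\ge\delta\},\quad
J_+=\{k:0\le p_k-r<\delta\},\quad
J_-=\{k:0<r-p_k<\delta\}.
\]
If $|p_Z-p_{Z'}|\ge\delta$, then either one of the two labels lies in $J_0$, or one lies in $J_+$ and the other in $J_-$. Both labels have law $\mu$, so the first case has probability at most
\[
2\mu(J_0)\le\frac2{V(\delta)}\sum_{k\in J_0}\mu_k\kappa_k.
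\]
For the second case we may assume that $\mu(J_+),\mu(J_-)>0$. By \eqref{eq:pairlaw} and Lemma~\ref{lem:three} below, its probability is at most
\begin{align*}
\frac2{V(\delta)}\sum_{j\in J_+,\,k\in J_-}\mu_j\mu_k\big(\sqrt{\kappa_j}+\sqrt{\kappa_k}\big)^2
&\le\frac2{V(\delta)}\sum_{j\in J_+,\,k\in J_-}\mu_j\mu_k\Big(\frac{\kappa_j}{\mu(J_-)}+\frac{\kappa_k}{\mu(J_+)}\Big)\\
&=\frac2{V(\delta)}\sum_{k\in J_+\cup J_-}\mu_k\kappa_k.
\end{align*}
The inequality is Cauchy--Schwarz together with $\mu(J_+)+\mu(J_-)\le1$. Adding the two cases proves the first assertion.

For the second assertion, write $r=(1+m\delta)/2$. Both sides vanish if $|m|=1$, so assume $|m|<1$. From $\kl(\frac{1+y}2\|\frac12)=\sum_{j\ge1}\frac{y^{2j}}{2j(2j-1)}$ we obtain
\[
I(Z;Y)=\sum_{j\ge1}\frac{\delta^{2j}(1-m^{2j})}{2j(2j-1)}=(1-m^2)\sum_{i\ge0}T_im^{2i},
\qquad T_i:=\sum_{j>i}\frac{\delta^{2j}}{2j(2j-1)}.
\]
By \eqref{eq:pairlaw}, $\PP\{p_Z\ne p_{Z'}\}=\frac{(1-m^2)(1-\delta^2)}{2(1-m^2\delta^2)}$. Hence
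\[
\frac{I(Z;Y)}{\PP\{p_Z\ne p_{Z'}\}}=\frac2{1-\delta^2}\Big(T_0+\sum_{i\ge1}(T_i-\delta^2T_{i-1})m^{2i}\Big).
\]
Termwise comparison gives $T_i\le\delta^2T_{i-1}$. The right side is therefore at least its value at $m^2=1$, which is $2\sum_iT_i=\sum_{j\ge1}\frac{\delta^{2j}}{2j-1}=\Vs(\delta)/2$.
\end{proof}

\begin{lemma}
\label{lem:three}
Let $r,\delta\in(0,1)$, and let $0\le p'\le r\le p\le1$ with $p-p'\ge\delta$. Then
\[
\Big(\sqrt{\kl(p\|r)}+\sqrt{\kl(p'\|r)}\Big)^2\ \ge\ V(\delta)\Big(1-\frac{(p-r)(r-p')}{r(1-r)}\Big).
\]
\end{lemma}

\begin{proof}
We first bound the growth of $V$. As a partial minimum of the jointly convex function $\kl$, it is convex, and hence locally Lipschitz on $(0,1)$. For $t\in(0,1)$ and $0<q<1-t$,
\[
\frac{\partial}{\partial q}\kl(q+t\|q)=\int_q^{q+t}\Big(\frac1{v(1-v)}-\frac1{q(1-q)}\Big)dv.
\]
This is negative for $q\le(1-t)/2$ and positive for $q\ge1/2$. So a minimizer $q_t$ lies in $[\frac{1-t}2,\frac12]$. For small $z\ge0$ we have $V(t+z)\le\kl(q_t+t\,\|\,q_t-z)$, with equality at $z=0$. Wherever $V$ is differentiable, it follows that
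\[
V'(t)\le\frac t{q_t(1-q_t)}\le\frac{4t}{1-t^2}.
\]
Put $W=\sqrt V$. Pinsker's inequality gives $W(t)\ge\sqrt2\,t$, and so $W'(t)\le\sqrt2/(1-t^2)$. Consequently, almost everywhere,
\begin{equation}
\label{eq:growth}
\frac d{dt}\Big(\sqrt{1-t^2}\,W(t)\Big)
=\frac{(1-t^2)W'(t)-tW(t)}{\sqrt{1-t^2}}\le\sqrt2\,\sqrt{1-t^2}.
\end{equation}

Now let $x=p-r$ and $y=r-p'$. Decreasing $x$ or $y$ cannot increase the left side of the claim or decrease its right side, so we may assume $x+y=\delta$. By reflecting all three points about $1/2$, we may also assume $x\ge y$. Integrating \eqref{eq:growth} from $x$ to $\delta$ gives
\[
\sqrt{\frac{1-\delta^2}{1-x^2}}\;W(\delta)\ \le\ W(x)+\sqrt2\,y\ \le\ \sqrt{\kl(p\|r)}+\sqrt{\kl(p'\|r)}.
\]
Since $\frac{1-\delta^2}{1-x^2}=1-\frac{y(2x+y)}{1-x^2}$, it remains to check that
\[
r(1-r)(2x+y)\le x(1-x^2).
\]
If $x\le1/2$, the left side is at most $3x/4\le x(1-x^2)$. If $x>1/2$, then $r\le1-x<1/2$, so $r(1-r)\le x(1-x)$. Multiplying this by $2x+y\le1+x$ gives the inequality.
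\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
We may assume that $K\ge2$ and that all weights are positive. By continuity of $V$, choose $\tau=\tau(\delta,\eta)\in(0,1/4]$ such that, with $t_0=1-2\tau$,
\begin{equation}
\label{eq:tau}
(1-\tau)e^{-3\tau}(1+\eta)\,V(t_0\delta)\ \ge\ (1+\eta/2)\,V(\delta).
\end{equation}
Put $s=1-\tau^2$ and $\rho=1/s-1\in(0,1)$. For $t\in[t_0,1]$, let $\PP_k^t$ be the product distribution with frequencies $\frac12+t(P_{k\ell}-\frac12)$. Suppressing $t$ where convenient, define
\[
\lambda_k(x)=w_k\PP^t_k(x),\qquad
N(x)=\Big(\sum_k\lambda_k(x)^s\Big)^{1/s},\qquad
\Phi(t)=\sum_xN(x).
\]
The function $\Phi$ is continuous and at least $1$. For $t<1$, all $\lambda_k(x)$ are positive, and $\pi_k(x):=(\lambda_k(x)/N(x))^s$ defines a probability vector. Since $1/s\le2$, we have $N\pi_k^2\le N\pi_k^{1/s}=\lambda_k$. Therefore
\begin{equation}
\label{eq:offdiag}
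\sum_xN(x)\sum_{j\ne k}\pi_j(x)\pi_k(x)\ \ge\ \Phi(t)-1.
\end{equation}

\medskip\noindent
\emph{Step 1: $\Phi(t_0)\le1+2/\eta$.} At $t=t_0$ all frequencies lie in $[\tau,1-\tau]$. Let $(\bX,Z,Z')$ have the tilted law
\[
\QQ(x,j,k)=N(x)\pi_j(x)\pi_k(x)/\Phi(t_0).
\]
Write $p_{k\ell}(b)=\PP^{t_0}_k\{X_\ell=b\}$, and consider
\[
\Sigma:=\sum_\ell\EE_\QQ\log\frac{p_{Z\ell}(X_\ell)}{\QQ(X_\ell\mid\bX_{-\ell})}.
\]
The chain rule gives $\sum_\ell H_\QQ(X_\ell\mid\bX_{-\ell})\le H_\QQ(\bX)$. Together with Jensen's inequality, this yields
\begin{equation}
\label{eq:Sigma}
\Sigma\le\EE_\QQ\log\frac{\PP^{t_0}_Z(\bX)}{\QQ(\bX)}
\le\log\sum_{x,k}\pi_k(x)\PP^{t_0}_k(x)\le\log K.
\end{equation}

To bound $\Sigma$ from below, fix $\ell$ and condition $\QQ$ on the value of $\bX_{-\ell}$. Under this conditional law, let $\mu$ be the law of $Z$, let $r(\cdot)$ be the law of $X_\ell$, and let $a_k(\cdot)$ be the law of $X_\ell$ given $Z=k$. Write $p_k(\cdot)=p_{k\ell}(\cdot)$, and use $r,a_k,p_k$ for the values at $1$. Since $\QQ(x,k)\propto N(x)^{1-s}\lambda_k(x)^s$,
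\[
a_k(b)\ \propto\ r(b)^{1-s}p_k(b)^s\qquad(b=0,1).
\]
Flipping one bit changes each $\lambda_k$, and hence $N$, by a factor of at most $(1-\tau)/\tau$. Thus $r\in[\tau,1-\tau]$. With $\Delta_k=\logit p_k-\logit r$, we obtain
\[
|\Delta_k|\le2\log(1/\tau)\le1/\tau,\qquad \logit a_k=\logit p_k-\tau^2\Delta_k.
\]
As functions of $\logit p$, the quantity $p$ is $\frac14$-Lipschitz, while $\log p$ and $\log(1-p)$ are $1$-Lipschitz. Moreover, $\kl(p_k\|r)$ has second derivative $r(1-r)$ in $\logit r$, which is at least $\tau/2$ for $r\in[\tau,1-\tau]$. These facts give
\begin{equation}
\label{eq:tilt}
|a_k-p_k|\le\frac{\tau^2|\Delta_k|}4,\qquad
e^{-\tau}\le\frac{a_k(b)}{p_k(b)}\le e^\tau,\qquad
\kl(p_k\|r)\ge\frac{\tau\Delta_k^2}4.
\end{equation}
The conditional value of the $\ell$th term of $\Sigma$ is therefore
\[
\sum_k\mu_k\big[\kl(p_k\|r)+(a_k-p_k)\Delta_k\big]\ \ge\ (1-\tau)\sum_k\mu_k\kl(p_k\|r).
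\]
The last sum is smallest when $r$ is replaced by $\sum_k\mu_kp_k$, and it then equals the mutual information in Lemma~\ref{lem:column}. By that lemma, with $t_0\delta$ in place of $\delta$, the conditional value is at least
\[
(1-\tau)\frac{V(t_0\delta)}2\sum_{\substack{(j,k)\text{ separated}\\ \text{by }\ell}}\ \sum_{b=0}^1\frac{\mu_jp_j(b)\,\mu_kp_k(b)}{\sum_i\mu_ip_i(b)}.
\]
By \eqref{eq:tilt}, the double sum is at least $e^{-3\tau}$ times the same sum with every $p_i(b)$ replaced by $a_i(b)$. That sum is exactly the conditional $\QQ$-probability that $\ell$ separates $Z$ and $Z'$, because $Z$ and $Z'$ are independent and identically distributed given $\bX$.

Now average over $\bX_{-\ell}$ and sum over $\ell$. Distinct labels are separated by at least $\cL$ columns, and $\QQ\{Z\ne Z'\}\ge1-1/\Phi(t_0)$ by \eqref{eq:offdiag}. Using \eqref{eq:Sigma}, and then \eqref{eq:above} and \eqref{eq:tau},
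\[
\log K\ \ge\ (1-\tau)e^{-3\tau}\frac{V(t_0\delta)}2\,\cL\Big(1-\frac1{\Phi(t_0)}\Big)
\ \ge\ \Big(1+\frac\eta2\Big)\Big(1-\frac1{\Phi(t_0)}\Big)\log K.
\]
This rearranges to $\Phi(t_0)\le1+2/\eta$.

\medskip\noindent
\emph{Step 2: $\Phi-1$ decays exponentially.} Let $t_0\le t<1$, and let $x^\ell$ denote $x$ with bit $\ell$ flipped. Direct differentiation gives
\[
-t\,\partial_t\lambda_k(x)=\frac12\sum_\ell\big(\lambda_k(x^\ell)-\lambda_k(x)\big),
\qquad
\frac{\partial N}{\partial\lambda_k}=\frac{N\pi_k}{\lambda_k}.
\]
For given $x$ and $\ell$, put $o_k=\lambda_k(x^\ell)/\lambda_k(x)$ and $\|o\|_a=(\sum_k\pi_k(x)o_k^a)^{1/a}$. Then $N(x)\|o\|_s=N(x^\ell)$, so $\sum_xN(x)\|o\|_s=\sum_xN(x)$. Hence
\[
-t\,\Phi'(t)=\frac12\sum_\ell\sum_xN(x)\big(\|o\|_1-1\big)
=\frac12\sum_\ell\sum_xN(x)\big(\|o\|_1-\|o\|_s\big).
\]
Since $1/s=2\rho+(1-\rho)$, H\"older's inequality and the AM--GM inequality give
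\[
\|o\|_s\le\|o\|_{1/2}^{\rho}\|o\|_1^{1-\rho}\le\rho\|o\|_{1/2}+(1-\rho)\|o\|_1.
\]
Therefore
\[
\|o\|_1-\|o\|_s\ \ge\ \rho\big(\|o\|_1-\|o\|_{1/2}\big)=\frac\rho2\sum_{j,k}\pi_j\pi_k\big(\sqrt{o_j}-\sqrt{o_k}\big)^2.
\]
Here $o_k=v_k/(1-v_k)$ with $v_k=\PP^t_k\{X_\ell\ne x_\ell\}$, and the function $v\mapsto\sqrt{v/(1-v)}$ has derivative at least $1$. So $|\sqrt{o_j}-\sqrt{o_k}|\ge t\delta$ whenever $\ell$ separates $j$ and $k$. Summing over $\ell$ and using \eqref{eq:offdiag},
\[
-t\,\Phi'(t)\ \ge\ \frac\rho4\,t^2\delta^2\cL\,\big(\Phi(t)-1\big).
\]
Since $t\ge1/2$ and $1-t_0=2\tau$, integration and Step 1 give
\[
\Phi(1)-1\ \le\ \frac2\eta\,e^{-\rho\tau\delta^2\cL/4}.
\]

\medskip\noindent
\emph{Step 3: from $\Phi$ to entropy.} Let $\omega$ be the posterior of $Z$ given $\bX$ in the original model. Jensen's inequality gives $\sum_k\omega_k^s\ge e^{(1-s)H(\omega)}$. Thus
\[
\Phi(1)=\EE\Big(\sum_k\omega_k^s\Big)^{1/s}\ge\EE\,e^{\rho H(\omega)}\ge1+\rho\,H(Z\mid\bX),
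\]
and the first assertion follows from Step 2.

In the symmetric case, the frequencies at time $t_0$ are $(1\pm t_0\delta)/2$. The same proof then applies with $\Vs$ in place of $V$, by the second assertion of Lemma~\ref{lem:column}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:erasure}]
The first inequality holds because conditioning reduces entropy. For the second, define $\sigma\in(0,1)$ by $(1-\sigma)(1+\eta)=1+\eta/2$, and choose $\beta\in(0,1)$ so that $2e^{3V(\delta)/2}\beta^\sigma\le e^{-1}$.

Fix $\cL$ separating columns for each pair of labels. Call $U$ bad if it omits more than $\sigma\cL$ of the columns of some pair. This has probability at most $K^22^\cL\beta^{\sigma\cL}$. We always have $H(Z\mid\bX_U)\le\log K\le K$, and $K\le e^{V(\delta)\cL/2}$ by \eqref{eq:above}. So the bad sets contribute at most $K^32^\cL\beta^{\sigma\cL}\le e^{-\cL}$ to the expectation.

If $U$ is not bad, the model restricted to $U$ is $(\lceil(1-\sigma)\cL\rceil,\delta)$-separable, and it satisfies \eqref{eq:above} with margin $\eta/2$. Lemma~\ref{lem:entropy} then gives $H(Z\mid\bX_U)\le Ce^{-c\cL}$.
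\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:certificate}]
We first note that for every product distribution $\Pi$ and every set $E$,
\begin{equation}
\label{eq:poincare}
\cS_\Pi(E)\ \ge\ \beta\,\Pi(E)\big(1-\Pi(E)\big)\ \ge\ \frac\beta2\min\{\Pi(E),1-\Pi(E)\}.
\end{equation}
Indeed, the Efron--Stein decomposition \cite[Section 8.3]{OD} writes $\mathbf 1_E=\sum_A\phi_A$ as an orthogonal sum over sets $A$ of columns, with $\EE[\mathbf 1_E\mid\bX_U]=\sum_{A\subseteq U}\phi_A$. Thus every $\{0,1\}$-valued $g$ satisfies
\[
\Pi\{\mathbf 1_E\ne g(\bX_U)\}=\EE\big(\mathbf 1_E-g(\bX_U)\big)^2\ge\sum_{A\not\subseteq U}\EE\phi_A^2.
\]
A nonempty $A$ fails to be contained in $U$ with probability at least $\beta$, which proves \eqref{eq:poincare}.

\emph{The region is nearly a union of components.} Put $u'=2u/\beta$. We may assume $u'<1$, since otherwise the claim is trivial. Let $J=\{k:\PP_k(R)>1/2\}$. By \eqref{eq:poincare} and concavity,
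\[
\PP\big(R\,\triangle\,\{Z\in J\}\big)=\sum_kw_k\min\{\PP_k(R),1-\PP_k(R)\}\le\frac2\beta\,\cS_\PP(R)\le u'\,\PP(R).
\]
In particular, $J$ has positive weight. Let $\widetilde\PP=\PP(\cdot\mid Z\in J)$. This is an $(\cL,\delta)$-separable BMM satisfying \eqref{eq:above}; call its weights $\widetilde{\boldsymbol w}$. By \eqref{eq:conditioning}, the joint laws of $(Z,\bX)$ under $\widetilde\PP$ and under $\PP(\cdot\mid R)$ are within $u'$ in total variation. Hence the law of $\bX$ under $\widetilde\PP$ is within $v:=u+u'\le3u/\beta$ of a product distribution $\Pi$.

\emph{One component dominates the union.} Let $m=1-\max_k\widetilde w_k$. Split $J$ into two parts by adding labels one at a time to the lighter part. The weights of the parts differ by at most $\max_k\widetilde w_k$, so each is at least $m/2$.

Let $E$ be the set of vectors that the Bayes rule of $\widetilde\PP$ assigns to the first part. By Lemma~\ref{lem:erasure}, this rule errs with probability at most $\varepsilon_0$. So does the Bayes rule based on $\bX_U$, on average over $U$. Therefore
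\[
\min\{\Pi(E),1-\Pi(E)\}\ge m/2-\varepsilon_0-v,\qquad
\cS_\Pi(E)\le\cS_{\widetilde\PP}(E)+v\le2\varepsilon_0+v.
\]
Inequality \eqref{eq:poincare} now gives $m\le(10\varepsilon_0+6v)/\beta$. Finally,
\[
1-\max_k\PP\{Z=k\mid\bX\in R\}\ \le\ m+u'\ \le\ 20(u+\varepsilon_0)/\beta^2.\qedhere
\]
\end{proof}

\end{document}
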